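# Nearly Tight Query Bounds for Testing How Many Landmarks a Black Box Model Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

A qualitative abstraction of a numerical model is useful when each input variable needs only a few landmarks. We study the cost of finding out whether this is so. The model is a black box on $\{1,\dots,n\}^d$ whose landmarks may be arbitrarily close. We must distinguish models with at most $k$ landmarks per variable from models that differ from all of those on at least an $\epsilon$ fraction of the inputs. For $\epsilon\le 1/8$ and $n\ge dk/\epsilon$, we show that

$$d+\frac{d^{k/(k+1)}}{\epsilon}\,\min\Big\{\sqrt k,\ \frac d\epsilon\Big\}$$

adaptive queries are necessary and sufficient, up to factors polylogarithmic in $n$. We also show that, in a model with $m$ landmarks in total, all landmarks that separate a total relative volume of at least $\Delta$ can be found with an expected $m+1/\Delta$ queries, up to factors polylogarithmic in $nd$.

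## 1 Introduction

Qualitative reasoning describes a quantity by its position among a few distinguished values [Forbus, 1984]. [Sanghi et al.] showed how to extract such *landmarks* from a model that can only be evaluated. Their algorithm finds a landmark if it separates two large grid cells. They close by asking what can be done when landmarks may be close together but are few in number.

We measure how far this second assumption can help. Suppose each of $d$ variables has a budget of $k$ landmarks. Repeated sampling and binary search, as in the junta test of [Blais, 2009], uses about $dk/\epsilon$ queries either to find an abstraction with error $\epsilon$ or to refute the budget. We determine the cost of deciding between these outcomes, in the promise form and parameter range of the abstract. It has three regimes, shown here without polylogarithmic factors.

| Budget | Queries |
|---|---|
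| $1\le k\le\log_2 d$ | $d+d^{k/(k+1)}/\epsilon$ |
| $\log_2 d<k\le(d/\epsilon)^2$ | $d\sqrt k/\epsilon$ |
| $k>(d/\epsilon)^2$ | $d^2/\epsilon^2$ |

One landmark per variable thus costs $d+\sqrt d/\epsilon$, and two cost $d+d^{2/3}/\epsilon$. The lower bounds hold for two-valued models and adaptive algorithms with two-sided error. Along the way we weaken the volume condition of [Sanghi et al.]: a landmark may separate many small cells instead of two large ones.

Section 2 gives an example and Section 3 fixes notation. Section 4 contains the algorithms and lower bounds. Section 5 describes earlier work, and Section 6 lists open questions.

## 2 Black Box Landmark Budgets

Suppose a simulator maps $d$ sensor readings to *normal* or *faulty*, and an on-board controller can store $k$ thresholds per sensor. We want to know whether the controller can imitate the simulator.

An exact answer needs exhaustive search, since a single exceptional input can create two landmarks on every variable. We therefore allow an error on an $\epsilon$ fraction of the inputs.

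Large cells cannot be taken for granted either. Let the output be the parity of the number of sensors in the upper half of their range. Each variable has just one landmark, but every cell has relative volume about $2^{-d}$. The guarantee of [Sanghi et al.] is then exponential in $d$.

To refute the budget, it suffices to find $k+1$ landmarks on one variable. If landmarks arrived independently on random variables, this would happen after about $d^{k/(k+1)}$ arrivals when $k$ is constant. The main work in our upper bound is to obtain this birthday effect for an arbitrary model, where landmarks can hide one another and arrive in correlated groups.

## 3 Definitions and Terminology

A model is a function $f:[n]^d\to\tau$, where $n\ge2$ and $\tau$ is the finite set of target distinctions. We count evaluations of $f$. Points are weighted uniformly.

A *cut* $\ell$ on axis $j$ lies between the values $\ell-1$ and $\ell$. An interval *contains* the cut if it contains both values. The cut is a *landmark* if $f$ changes across it on some line parallel to axis $j$. Given two points on such a line with different outputs, binary search finds a landmark between them.

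A *grid* is a set of cuts. It divides each axis into intervals and the input space into cells. A *$k$-grid* has at most $k$ cuts per axis, where $k\ge1$. Let $\operatorname{dist}(H)$ be the least fraction of points on which $f$ differs from a function constant on the cells of $H$. We call $f$ *$\epsilon$-far* if $\operatorname{dist}(H)\ge\epsilon$ for every $k$-grid $H$.

Let $\operatorname{err}(H)$ be the probability that $f$ changes when a random point is resampled within its cell. Let $\operatorname{err}_j(H)$ be the same probability when only coordinate $j$ is resampled. In a cell with output frequencies $p_t$, the contributions to dist and err are $1-\max p_t$ and $1-\sum p_t^2$. Hence

$$\operatorname{dist}(H)\le\operatorname{err}(H)\le2\operatorname{dist}(H).\tag{1}$$

Let $F(x)\in\mathbb R^\tau$ be the indicator vector of $f(x)$, and let $P_j$ average over the intervals of $H$ on axis $j$. The $P_j$ are commuting orthogonal projections, so

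$$\operatorname{err}(H)=\Big\langle F,\big(\mathrm{Id}-\prod_jP_j\big)F\Big\rangle\le\sum_j\langle F,(\mathrm{Id}-P_j)F\rangle=\sum_j\operatorname{err}_j(H).\tag{2}$$

In the grid of all landmarks, two cells are *$\ell$-separated* if they share a face on $\ell$ and have different outputs. The *weight* $\operatorname{wt}(\ell)$ is the sum, over all such pairs, of the relative volume of the smaller cell. The condition of [Sanghi et al.] is that a single term of this sum be at least $\Delta$.

Put $L=2\ln(nd)+3$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $L$. We write $c$ and $C$ for small and large positive absolute constants. We often use the following consequence of the harmonic sum:

**(H)** If at most $\max(n,d)$ nonnegative numbers $t_1,t_2,\dots$ sum to at least $t$, then $t_i\ge t/(iL)$ for some $i$. By sorting, there is also a $b\ge1$ such that $b$ of them are at least $t/(bL)$.

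## 4 Algorithms and analysis

**Problem 1 (Landmark Budget).**
INPUT: *A model $f$, a budget $k$ and an accuracy $\epsilon$.*
OUTPUT: *With probability at least $2/3$, accept if $f$ has at most $k$ landmarks per variable, and reject if $f$ is $\epsilon$-far.*

Let $Q$ be the least worst-case number of queries that solves Problem 1, and put $\kappa=\min\{\sqrt k,d/\epsilon\}$.

**Theorem 1.** *If $0<\epsilon\le1/8$ and $n\ge dk/\epsilon$, then for every $\tau$ with $|\tau|\ge2$,*

$$Q=\tilde\Theta\big(d+d^{k/(k+1)}\kappa/\epsilon\big).$$

We first treat one variable at a time, which is enough for large budgets. We then treat all variables together, and finally prove the lower bounds.

### 4.1 Counting landmarks on one input variable

Fix an axis $j$. Let $f_a$ be the slice of $f$ at $x_j=a$, and let $\delta$ be normalized Hamming distance between functions on a slice. For an interval $J$, define

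$$\operatorname{cost}(J)=\min_\phi\frac1n\sum_{a\in J}\delta(f_a,\phi).$$

Let $e_j(t)$ be the least total cost of a partition of $[n]$ into at most $t+1$ intervals.

**Problem 2 (Landmark Count: 1 Variable).**
INPUT: *A model $f$, an axis $j$, a budget $k$ and $\eta\in(0,1]$.*
OUTPUT: *Accept if axis $j$ has at most $k$ landmarks, and reject if $e_j(k)\ge\eta$.*

**Lemma 1.** *Suppose $e_j(k)\ge\eta$. Then there are a power of two $s\le n$ and $k+s$ intervals, no two containing the same cut, each of cost at least $\theta=\eta/(4sL)$. Moreover, $k\theta\le1$.*

PROOF: Since $e_j(n-1)=0$, (H) gives $k<t<n$ with

$$e_j(t-1)-e_j(t)\ge\frac{\eta}{(t-k)L}.$$

Choose $s$ with $s\le t-k<2s$. Take an optimal partition $A_0,\dots,A_t$. Let $J_i$ run from a median of $A_{i-1}$ to a median of $A_i$, using one fixed median for each part. No two $J_i$ contain the same cut.

Fix $J=J_i$ with optimal function $\phi$. For $A\in\{A_{i-1},A_i\}$, with optimal function $\phi_A$, at least half of $A$ lies in $J$. So there is an injection $a\mapsto a'$ from $A\setminus J$ to $A\cap J$. Summing

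$$\delta(f_a,\phi)\le\delta(f_a,\phi_A)+\delta(\phi_A,f_{a'})+\delta(f_{a'},\phi)$$

shows that merging $A_{i-1}$ with $A_i$ raises the total cost by at most $2\operatorname{cost}(J)$. Hence $2\operatorname{cost}(J)\ge e_j(t-1)-e_j(t)\ge2\theta$.

Finally, $\operatorname{cost}(J)\le(|J|-1)/n$, so the costs of the $J_i$ sum to at most 1. ■

Fix $s$ and $\theta$ as in the lemma. A *block* is a dyadic subinterval $D$ of $\{1,\dots,2^{\lceil\log_2n\rceil}\}$ that meets $[n]$ and has $|D|\ge\theta n$. Let $D^+$ be the set of values in $[n]$ within distance $|D|$ of $D$.

Each block has an independent experiment, run only when needed and at most once. It draws $\lceil CL|D|/(\theta n)\rceil$ random triples $(a,b,z)$, with $a,b\in D^+$ and $z\in[n]^{d-1}$. Whenever $f_a(z)\ne f_b(z)$, it runs binary search. Let $\Lambda(D)$ be the set of landmarks $\ell\in D$ so found, and put

$$\chi(D)=\min\Big\{5,\ \Big|\Lambda(D)\setminus\bigcup_{D'\subsetneq D}\Lambda(D')\Big|\Big\}.$$

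**Algorithm 1** *Count*$(j,k,\eta,s)$

1. Select each block independently with probability $p=\min\{1,C(k+s)/s^2\}$.
2. Compute $\chi(D)$ for the selected blocks.
3. Reject if the sum of these values is at least $p(k+s/2)$. Otherwise accept.

**Theorem 2.** *Problem 2 can be solved with $\tilde O(\eta^{-1}\min\{\sqrt k,\eta^{-1}\})$ queries and error probability at most $(10nd)^{-3}$.*

PROOF: Imagine that all experiments have been run, and let $\Sigma=\sum_D\chi(D)$. Each discovered landmark is counted only in the smallest block that finds it. So $\Sigma\le k$ if axis $j$ has at most $k$ landmarks.

Now suppose that $e_j(k)\ge\eta$ and that $s$ is given by Lemma 1. Let $J$ be one of its intervals. Taking $\phi=f_b$ and averaging over $b\in J$ gives

$$\sum_{a,b\in J}\delta(f_a,f_b)\ge\theta n|J|.$$

The cuts of $J$ lie in at most two blocks $D$ with $|J|\le|D|<2|J|$, and both satisfy $J\subseteq D^+$. For one of them, binary search ends in $D$ for at least half of the disagreeing triples with $a,b\in J$. Since $|D^+|\le3|D|$, each triple drawn for this $D$ puts a cut of $J$ into $\Lambda(D)$ with probability at least $\theta n/(36|D|)$.

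So with probability $0.99$, every $J$ contains a landmark assigned to a block $D'$ with $|D'|<2|J|$. Such a $J$ contains more than $|D'|/4$ cuts, so at most five of the intervals are assigned to any one $D'$. Thus $\Sigma\ge k+s$.

Given the experiments, the sum in Step 3 divided by $p$ has mean $\Sigma$ and variance at most $5\Sigma(1-p)/p$. By Chebyshev's inequality, Step 3 errs with probability at most $20/C$ when $\Sigma\le k$ or $\Sigma\ge k+s$.

Computing $\chi(D)$ takes $\tilde O(|D|/(\theta n))$ queries. The expected total is therefore

$$\tilde O(p/\theta)=\tilde O\big(\eta^{-1}\min\{s,\,1+k/s\}\big).$$

The minimum is $O(\sqrt k)$. It is also $O(L/\eta)$ when $k\theta\le1$.

Stop a run if it exceeds 100 times this bound. For each power of two $s\le n$ with $k\theta\le1$, take the majority of $O(L)$ runs. Reject if any majority rejects. ■

**Corollary 2.1.** *For $0<\epsilon\le1$, we have $Q=\tilde O(d\kappa/\epsilon)$.*

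PROOF: Let $H$ consist of an optimal partition on each axis. The argument for (1) gives $\operatorname{err}_j(H)\le2e_j(k)$. So if $f$ is $\epsilon$-far, (1) and (2) give $\sum_je_j(k)\ge\epsilon/2$.

By (H), for some power of two $b\le d$, at least $b$ axes have $e_j(k)\ge\epsilon/(4bL)$. For each power of two $b\le d$, apply Theorem 2 with $\eta=\epsilon/(4bL)$ to $\lceil5d/b\rceil$ random axes. Reject if any call rejects. Each $b$ costs $\tilde O((d/\epsilon)\min\{\sqrt k,b/\epsilon\})$ queries. ■

### 4.2 Landmark Discovery with d input variables

We begin with a function $g:\{0,1\}^d\to\tau$. An edge of the cube is *sensitive* if $g$ differs at its ends. Let $I(g)$ be the average number of sensitive edges at a vertex.

Add dummy directions so that there are $2^r$ in all, with $1\le r\le L$. Call a set $B$ of directions *positive* at $u$ if $g(u\oplus B)\ne g(u)$, where $u\oplus B$ flips the coordinates in $B$.

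**Algorithm 2** *Edges*$(g,u)$

1. Order the directions randomly. For $0\le h<r$, let level $h$ be the partition of this order into consecutive groups of size $2^h$.
2. Open level $r-1$. For each $h<r-1$, test a fresh random set of $2^{h+1}-1$ directions, and open level $h$ if it is positive.
3. Test all groups in open levels. Whenever a tested group is positive and not a singleton, test both its halves.
4. Report the edges at $u$ given by the tested positive singletons.

**Lemma 2.** *For uniform $u$, Edges makes $O(L(1+I(g)))$ queries in expectation. Each sensitive edge can be assigned to one endpoint, its owner, so that Edges started there reports it with probability at least $1/(8L)$.*

PROOF: Flip the directions of a set one at a time and use a union bound. This shows that, for uniform $u$, a random set of size $t$ is positive with probability at most $tI(g)/2^r$. So each level $h<r-1$ contributes at most $2I(g)$ expected tests by being opened. Each level also has at most $I(g)$ positive groups in expectation. This gives the query bound.

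Fix a sensitive edge $\{u,v\}$ in direction $j$. For $w\in\{u,v\}$, let $\psi_i(w)$ be the probability that a random set of $2^i-1$ directions avoiding $j$ is positive at $w$. Note that $\psi_0=0$. Let $h\le r-1$ be largest such that $\psi_i(u),\psi_i(v)\le1/(2r)$ for all $i\le h$.

If $h=r-1$, let $u$ be the owner; level $h$ is always open. Otherwise one endpoint, say $u$, has $\psi_{h+1}(u)>1/(2r)$, and we make it the owner. The set tested for level $h$ avoids $j$ with probability at least $1/2$. So level $h$ opens with probability at least $1/(4r)$.

Let $B_i$ be the group at level $i$ that contains $j$. These groups are independent of Step 2. With probability at least $1/2$, for all $i\le h$,

$$g(u\oplus B_i)=g\big(v\oplus(B_i\setminus\{j\})\big)=g(v)\ne g(u).$$

If this holds and level $h$ is open, Step 3 reaches $\{j\}$. ■

Now let $G$ be the grid of landmarks found so far. Define a symmetric stochastic matrix $K_j$ on axis $j$ as follows. For distinct $a,b$ in the same interval of $G$, put

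$$K_j(a,b)=\frac1{L|a-b|}.$$

Entries between different intervals are zero. The remaining mass in each row, which is at least $1/L$, goes on the diagonal.

**Algorithm 3** *Trial*$(G)$

1. Draw $x\in[n]^d$ uniformly, and draw each $y_j$ independently from $K_j(x_j,\cdot)$.
2. For $u\in\{0,1\}^d$, let $z(u)_j$ be $x_j$ if $u_j=0$ and $y_j$ otherwise. Put $g(u)=f(z(u))$.
3. Run *Edges*$(g,u)$ at a uniform $u$.
4. Run binary search along each reported edge, and return the set $S$ of landmarks found.

The set $S$ avoids $G$ and has at most one landmark per axis. By symmetry of $K_j$, exchanging $x_j$ and $y_j$ preserves their joint law. Hence $I_G:=\mathbb E\,I(g)$ satisfies

$$I_G=\sum_j\mathbb E_x\sum_bK_j(x_j,b)\,\mathbf 1[f(x)\ne f(x^{j\leftarrow b})].$$

Here $x^{j\leftarrow b}$ is $x$ with coordinate $j$ set to $b$. In particular, $I_G$ cannot increase when $G$ grows. On average a vertex owns $I(g)/2$ edges, so Lemma 2 gives

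$$\mathbb E[\text{queries}]=O(L(1+I_G)),\qquad\mathbb E|S|\ge\frac{I_G}{16L}.\tag{3}$$

An expensive trial therefore pays for itself with new landmarks.

**Theorem 3.** *Let $f$ have $m$ landmarks in total, and let $0<\Delta\le1$. With $\tilde O(m+1/\Delta)$ expected queries, one can output a set of landmarks that, with probability at least $0.9$, contains every landmark of weight at least $\Delta$.*

PROOF: Start with $G=\emptyset$. Run $T=\lceil16L^2\ln(10nd)/\Delta\rceil$ trials, adding each $S$ to $G$. By (3), the expected cost is $\tilde O(T+m)$.

Let $\ell\notin G$ be a landmark on axis $j$. Let $\gamma$ be the length of the shorter interval next to $\ell$ in the grid of all landmarks. Let $\sigma$ be the fraction of lines on which $f$ changes at $\ell$. Then $\operatorname{wt}(\ell)=\sigma\gamma/n$.

Consider the event that the edge at $u$ in direction $j$ is sensitive and joins the $\gamma$ values just below $\ell$ to the $\gamma$ values just above it. Its probability is at least

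$$2\gamma^2\cdot\frac1n\cdot\frac1{2\gamma L}\cdot\sigma=\frac{\operatorname{wt}(\ell)}L.$$

Given this event, $u$ owns the edge with probability $1/2$, and $\ell$ is the only landmark along it. So the trial finds $\ell$ with probability at least $\operatorname{wt}(\ell)/(16L^2)$. A union bound over at most $nd$ landmarks finishes the proof. ■

Neither term can be dropped. For $n=2$, a parity of an unknown set of variables has $m\le d$ landmarks of weight $1/2$, and identifying them takes $\Omega(d)$ queries. For $d=1$, the indicator of an unknown point has at most two landmarks, of weight $1/n$, and finding them takes $\Omega(n)$ queries.

### 4.3 Testing a small budget with d input variables

We use the robust Talagrand inequality [Khot et al., 2018; see also Eldan et al., 2022, Section 3.4]. Let $g$ be a Boolean function on a cube, and assign each sensitive edge to either endpoint. If $s(u)$ edges are assigned to $u$, then $\mathbb E\sqrt{s(u)}\ge c\operatorname{Var}(g)$. Equivalently, for independent uniform $u,u'$,

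$$\mathbb E\sqrt{s(u)}\ge c\Pr[g(u)\ne g(u')].\tag{4}$$

Inequality (4) extends to any range $\tau$. Composing $g$ with a random map $\tau\to\{0,1\}$ creates no new sensitive edges and halves the right side in expectation.

**Lemma 3.** *For every grid $H\supseteq G$, the output of Trial$(G)$ satisfies $\mathbb E\sqrt{|S\setminus H|}\ge c\operatorname{err}(H)/L^2$.*

PROOF: View the projections $P_j$ of $H$ as matrices. Entrywise, $K_j\ge P_j/L$. So

$$K_j=\tfrac1LP_j+(1-\tfrac1L)K_j'$$

with $K'_j$ symmetric and stochastic. Draw $y_j$ through this mixture, and let $A$ be the set of axes that use $P_j$. A reported edge with direction in $A$ lies inside a cell of $H$, so it yields a landmark outside $H$.

Fix $A,x,y,u$. Suppose $u$ owns $s_A(u)>0$ edges with directions in $A$, and $N$ of these are reported. Then

$$\mathbb E\sqrt N\ge\frac{\mathbb EN}{\sqrt{s_A(u)}}\ge\frac{\sqrt{s_A(u)}}{8L}.$$

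Apply (4) to each subcube with direction set $A$. This gives

$$\mathbb E\sqrt{|S\setminus H|}\ge\frac cL\Pr[f(z(u))\ne f(z(u'))],$$

where $u'$ is $u$ with the coordinates in $A$ resampled.

The point $z(u)$ is uniform. The point $z(u')$ is obtained from it by applying $P_j$ to each coordinate independently with probability $p=1/(2L)$. So the last probability equals

$$\Big\langle F,\Big(\mathrm{Id}-\prod_j\big((1-p)\mathrm{Id}+pP_j\big)\Big)F\Big\rangle.$$

On a joint eigenspace where $t\ge1$ of the $P_j$ vanish, this operator has eigenvalue $1-(1-p)^t\ge p$. By (2), the probability is at least $p\operatorname{err}(H)$. ■

The next lemma is a birthday bound that allows arbitrary dependence within a sample.

**Lemma 4.** *Let $G$ be a $k$-grid. Let $S$ be a random set of cuts outside $G$, with at most one per axis. Suppose that $\mathbb E\sqrt{|S\setminus H|}\ge\beta>0$ for every $k$-grid $H\supseteq G$. Then, with probability at least $0.9$, the union of $G$ with $O(k^4Ld^{k/(k+1)}/\beta)$ independent copies of $S$ is not a $k$-grid.*

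PROOF: *Choosing weights.* Consider a finite zero-sum game. One player picks a rule $S\mapsto S'\subseteq S$, and the other picks a $k$-grid $H\supseteq G$. Put $a_\ell=1/\sqrt{|S'|}$ for $\ell\in S'$ and $a_\ell=0$ otherwise. The first player receives $\mathbb E\sum_{\ell\notin H}a_\ell$.

Given a distribution over $H$, let $H^*$ consist of the cuts that belong to $H$ with probability more than $k/(k+1)$. This is a $k$-grid containing $G$. The rule $S'=S\setminus H^*$ earns at least $\beta/(k+1)$. By the minimax theorem, there is one randomized rule with

$$\sum_{\ell\notin H}\mathbb Ea_\ell\ge\frac\beta{k+1}\quad\text{for every $k$-grid }H\supseteq G.\tag{5}$$

Fix this rule. It always satisfies $\sum_\ell a_\ell^2\le1$.

*Forming classes.* Suppose $G$ has $k-k_j$ cuts on axis $j$. Sort the other cuts on this axis by decreasing mass $\mathbb Ea_\ell$. Let $t_j$ be the total mass after the first $k_j$ of them. By (5), $\sum_jt_j\ge\beta/(k+1)$.

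Deal the sorted cuts cyclically into classes $0,\dots,k_j$. The last class is the lightest. It has mass at least $t_j/(k+1)$, because each of its cuts is at least as heavy as the next $k_j$ cuts. By (H), there is a set $J$ of $b\ge1$ axes on which every class has mass at least $v/b$, where

$$v=\frac\beta{(k+1)^2L}.$$

It suffices to hit all classes of one axis in $J$.

*The second moment.* For $j\in J$ and $i\le k_j$, let $Y_{j,i}$ be the sum of $a_\ell$ over class $i$ of axis $j$, divided by its mean. For $k_j<i\le k$, put $Y_{j,i}=0$.

Write $\|\cdot\|$ for the $L^{k+1}$ norm under the uniform distribution on $J$, or on $J^2$. Each axis has at most one nonzero $a_\ell$, and $k+1\ge2$. So we always have

$$\|Y_{\cdot,i}\|\le\frac bv\,b^{-1/(k+1)}\le W:=\frac{d^{k/(k+1)}}v.$$

Let $M_i(j,j')=\mathbb E[Y_{j,i}Y_{j',i}]$. Minkowski's inequality gives $\|M_i(j,\cdot)\|\le W\,\mathbb EY_{j,i}\le W$ for each $j$. Hence $\|M_i\|\le W$.

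Take $k+1$ independent batches of $T=\lceil10(k+1)W\rceil$ samples. Let $X_{j,i}$ be the average of $Y_{j,i}$ over batch $i$ if $i\le k_j$, and let it be 1 otherwise. Put

$$Z=\frac1b\sum_{j\in J}\prod_{i=0}^kX_{j,i}.$$

Then $\mathbb EZ=1$. By independence and Hölder's inequality,

$$\mathbb EZ^2\le\frac1{b^2}\sum_{j,j'}\prod_{i=0}^k\Big(1+\frac{M_i(j,j')}T\Big)\le\Big(1+\frac WT\Big)^{k+1}\le e^{1/10}.$$

So $\Pr[Z>0]\ge e^{-1/10}>0.9$. When $Z>0$, all classes of some axis have been hit. ■

**Algorithm 4** *Budget*$(k,\epsilon)$

1. Start with $G=\emptyset$. Run $d(k+1)$ trials, adding each output to $G$.
2. With $G$ now fixed, run $\lceil Ck^4L^3d^{k/(k+1)}/\epsilon\rceil$ independent trials.
3. In either step, reject as soon as $k+1$ landmarks have been seen on one axis. Otherwise accept.

**Theorem 4.** *For $0<\epsilon\le1$, Problem 1 can be solved with $\tilde O(dk+k^4d^{k/(k+1)}/\epsilon)$ queries, without ever rejecting a model that is within budget.*

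PROOF: Only true landmarks are reported, so a model within budget is accepted. Suppose $f$ is $\epsilon$-far and Step 2 is reached. By (1) and Lemma 3, Lemma 4 applies with $\beta=c\epsilon/L^2$. So the algorithm rejects with probability at least $0.9$.

Step 1 finds at most $d(k+1)$ landmarks. By (3), the sum of $I_G$ over its executed trials has expectation at most $16Ld(k+1)$. So Step 1 costs $\tilde O(dk)$ in expectation.

Since $I_G$ never increases, its final value satisfies

$$\mathbb E\big[I_G\cdot\mathbf 1[\text{Step 2 is reached}]\big]\le16L.$$

Each trial of Step 2 thus contributes $\tilde O(1)$ to the expected cost. Stop and accept if the cost exceeds ten times the resulting bound. By Markov's inequality, this loses at most $0.1$ in rejection probability. ■

### 4.4 Lower bounds

Throughout this subsection, $\epsilon\le1/8$, $n\ge dk/\epsilon$ and all models are Boolean. Allowing further output values does not bring a Boolean model closer to the class.

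A *window* is an interval of $2w$ values on an axis. Suppose $f$ is constant on each half of a window along some line, and changes in the middle. If the window contains no cut of $H$, then any function constant on the cells of $H$ errs on $w$ points of that line. Disjoint windows need different cuts.

**Lemma 5.** $Q=\Omega(d+1/\epsilon)$.

PROOF: Take $2k$ disjoint windows with $w=\lfloor n/(4k)\rfloor\ge n/(8k)$. Let $h_0:[n]\to\{0,1\}$ change exactly at the middles of the first $k$, and let $h_1$ change exactly at the middles of the others. For $\alpha,\alpha'\in\{0,1\}^d$, put

$$f(x)=\bigoplus_j\big(\alpha_jh_0(x_j)\oplus\alpha'_jh_1(x_j)\big).$$

If $\alpha,\alpha'$ have disjoint supports, $f$ is within budget. Otherwise it is $1/8$-far. Two parties holding $\alpha$ and $\alpha'$ can simulate a query with two bits of communication. Set disjointness on $d$ elements needs $\Omega(d)$ bits of bounded-error randomized communication [Kalyanasundaram and Schnitger, 1992]. Hence $Q=\Omega(d)$.

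Next take $2k$ consecutive windows on one axis, with $w=\lceil\epsilon n/k\rceil$. The model that is zero outside them and changes at their middles is $\epsilon$-far. The windows occupy at most $8\epsilon n$ values, so they have $\Omega(1/\epsilon)$ disjoint possible placements. Distinguishing a random placement from the zero model takes $\Omega(1/\epsilon)$ queries. ■

The next two proofs use a pair of distributions on models. One is within budget and the other is $\epsilon$-far, each with probability at least $0.98$. An algorithm for Problem 1 must distinguish them with advantage more than $1/4$.

Both proofs use the multisets

$$\mathcal C_\nu=\Big\{\cos\frac{2i\pi}\nu\Big\}_{0\le i<\nu},\qquad\mathcal C'_\nu=\Big\{\cos\frac{(2i+1)\pi}\nu\Big\}_{0\le i<\nu}.$$

Expanding in complex exponentials shows that they have equal power sums in all degrees below $\nu$. The first contains 1. The maximum of the second is $\cos(\pi/\nu)\le1-2/\nu^2$.

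**Lemma 6.** *If $16(k+1)^4\epsilon\le1$ and $d\ge C\ln(1/\epsilon)$, then $Q=\Omega\big(d^{k/(k+1)}/(k^4\epsilon)\big)$.*

PROOF: Put $\nu=k+1$, $b=\lceil d/2\rceil$ and $\rho=8\nu^4\epsilon/b$. Then $b\rho\le1/2$.

Call $b$ of the axes *data axes*. Split each other axis at its midpoint. The resulting cells are *addresses*, each of relative volume at most $\omega=(2/3)^{\lfloor d/2\rfloor}$. On each data axis, place $\nu$ disjoint windows with $w=\lfloor n/(2\nu)\rfloor\ge n/(4\nu)$.

Give these windows the probabilities $(1-\xi)/\nu$, in an independent random order on each axis. Here $\xi$ ranges over $\mathcal C_\nu$ for the first distribution and over $\mathcal C'_\nu$ for the second. The probabilities sum to 1.

At each address, each data axis is independently *active* with probability $\rho$. An active axis picks a window according to its probabilities. At that address, $f$ is the parity of the threshold functions at the middles of the picked windows.

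*The first distribution.* One window on each data axis has probability zero. Each address axis has at most one landmark. So $f$ is within budget.

*The second distribution.* Every window has probability at least $2/\nu^3$. Fix the orders, a data axis and a window. Consider the total volume of the addresses where only this axis is active and it picks this window. Its mean $\mu$ is at least $\rho/\nu^3$, and its variance is at most $\omega\mu$.

By Chebyshev's inequality, all $b\nu$ such volumes are at least $\rho/(2\nu^3)$, except with probability

$$b\nu\cdot\frac{4\omega\nu^3}\rho=\frac{\omega b^2}{2\epsilon}\le0.01.$$

A $k$-grid misses a window on every data axis. The corresponding sets of addresses are disjoint, so its distance is at least

$$b\cdot\frac\rho{2\nu^3}\cdot\frac1{4\nu}=\epsilon.$$

*Indistinguishability.* Whenever an address is queried, reveal all choices made there. Given the orders, these records are independent and identically distributed. So an adaptive algorithm with $q$ queries can be simulated from $q$ such records.

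Fix a data axis. The pattern of activity has the same law in both cases. Given $t\le k$ active records, the probability of any sequence of picks is a symmetric polynomial of degree $t$ in the window probabilities. It is determined by their first $k$ power sums, so it too is the same in both cases.

The total variation distance on one axis is therefore at most the probability of $\nu$ or more active records, which is at most $(q\rho)^\nu$. The axes are independent, so we need $b(q\rho)^\nu\ge1/4$. This gives the bound. ■

**Lemma 7.** *Let $R=1+\lfloor\log_{100}d\rfloor$. If $\kappa\ge CR^3$, then $Q=\Omega\big(d\kappa/(\epsilon R^6)\big)$.*

PROOF: Put

$$\gamma=\frac{256R}\kappa,\quad\sigma=R^2\gamma,\quad\vartheta_*=\frac12+\sigma-\gamma,\quad N=\Big\lfloor\frac k{2\vartheta_*}\Big\rfloor,\quad M=\Big\lfloor\frac{d\gamma}{128R\epsilon}\Big\rfloor.$$

For large $C$ we have $10^4\sigma\le1/4$, $k/2\le N\le k$, $M\ge2$ and $4NM\le n$.

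On each axis place $N$ disjoint *slots*, each made of $M$ *sites* of $4w$ consecutive values. Here $w=\lfloor n/(4NM)\rfloor\ge n/(8NM)$. A *needle* occupies the middle $2w$ values of a site.

Each axis $j$ independently draws $\vartheta_j=1/2+\sigma\xi$. Here $\xi$ is uniform in $\mathcal C'_R$ for the first distribution and uniform in $\mathcal C_R$ for the second. Each slot on the axis then independently receives, with probability $\vartheta_j$, one needle at a uniform site.

Let $g_j$ be the indicator of these needles, and put $f(x)=\bigoplus_jg_j(x_j)$. Axis $j$ has $m_j$ landmarks, two per needle, and they are the middles of disjoint windows. Since $\gamma^2N\ge256^2R^2/2$ and $d<100^R$, Hoeffding's inequality shows that, with probability $0.99$,

$$|m_j-2N\vartheta_j|\le\gamma N\quad\text{for all }j.$$

*The first distribution.* Here $\vartheta_j\le\vartheta_*-\gamma$, so $m_j\le k$ for all $j$.

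*The second distribution.* Each axis has $\vartheta_j=\vartheta_*+\gamma$ with probability $1/R$. With probability $0.99$, at least $d/(2R)$ axes do. This is certain if $R=1$; otherwise $d\ge50R$ and Chernoff's bound applies. Such an axis has

$$m_j\ge k-2+\gamma N\ge k+\gamma N/2.$$

By the window bound and (1) applied to $g_j$, it has $\operatorname{err}_j(H)\ge\gamma/(16M)$ for every $k$-grid $H$. Hence $\sum_j\operatorname{err}_j(H)\ge4\epsilon$.

Because $f$ is a parity of functions of single variables,

$$1-2\operatorname{err}(H)=\prod_j\big(1-2\operatorname{err}_j(H)\big),$$

and all factors are nonnegative. So $\operatorname{dist}(H)\ge(1-e^{-8\epsilon})/4\ge\epsilon$.

*Indistinguishability.* Put $\zeta=10^4\sigma$ and suppose $q\le M/(128\zeta^2)$. We pass between the distributions one axis at a time. Fix the other functions $g_i$ and the algorithm's coins. Each query can then be answered by probing one site on the remaining axis for a needle. We may omit repeated probes, and probes of a slot whose needle has been found.

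Let $P(\vartheta)$ be the acceptance probability when this axis has parameter $\vartheta$. It is a polynomial. A probe of a slot with $u<M$ earlier misses hits with probability

$$h(\vartheta)=\frac\vartheta{M-\vartheta u}.$$

The probability of a transcript is a product of factors $h$ and $1-h$. This identity also holds for complex $\vartheta=1/2+z$ with $|z|\le\zeta\le1/4$. Writing $h_0=h(1/2)$, we have

$$|h-h_0|=\frac{|z|M}{|M-\vartheta u|\,(M-u/2)}\le\frac{8\zeta}M,\qquad h_0(1-h_0)\ge\frac1{4M}.$$

Let $U$ be the ratio of the transcript's complex probability at $\vartheta$ to its probability at $1/2$. Under the parameter $1/2$, each probe multiplies $|U|^2$, in conditional expectation, by

$$\frac{|h|^2}{h_0}+\frac{|1-h|^2}{1-h_0}=1+\frac{|h-h_0|^2}{h_0(1-h_0)}\le1+\frac{256\zeta^2}M.$$

Hence $|P(1/2+z)|\le(\mathbb E|U|^2)^{1/2}\le e$. By Cauchy's estimate, the coefficient of $z^t$ has modulus at most $e\zeta^{-t}$.

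The two laws of $\sigma\xi$ lie in $[-\sigma,\sigma]$ and have equal moments below degree $R$. So changing one axis changes the acceptance probability by at most

$$2e\sum_{t\ge R}10^{-4t}\le6\cdot10^{-4R}.$$

Over all $d<100^R$ axes, the change is at most $0.06$. Therefore $Q=\Omega(M/\sigma^2)=\Omega(d\kappa/(\epsilon R^6))$. ■

PROOF OF THEOREM 1: Write $\Phi=d+d^{k/(k+1)}\kappa/\epsilon$.

For the upper bound, use Theorem 4 if $k\le\log_2d$. Otherwise $d\le2d^{k/(k+1)}$, and Corollary 2.1 applies.

For the lower bound, Lemma 7 suffices if $\kappa\ge CR^3$. So suppose $\kappa<CR^3$. If $\kappa=d/\epsilon$, then $\Phi=\tilde O(1)$ and Lemma 5 suffices. Otherwise $k=\tilde O(1)$, and there are three cases.

- If $16(k+1)^4\epsilon>1$, then $\Phi=\tilde O(d)$ and Lemma 5 suffices.
- If $d<C\ln(1/\epsilon)$, then $\Phi=\tilde O(1/\epsilon)$, since $n\ge1/\epsilon$. Again Lemma 5 suffices.
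- Otherwise Lemmas 5 and 6 together give $Q=\tilde\Omega(\Phi)$. ■

### 4.5 Discussion

Theorem 1 also limits discovery. Suppose an algorithm, given any model within budget, uses $q$ queries to find a $k$-grid with $\operatorname{dist}(H)\le\epsilon/4$, with probability $0.9$. By (1), a further $O(1/\epsilon)$ queries distinguish such a grid from any $k$-grid for an $\epsilon$-far model. Hence $q\ge Q-O(1/\epsilon)$.

Theorem 3 covers every landmark covered by the $d$-variable theorem of [Sanghi et al.]. It also handles the parity model of Section 2 with $\tilde O(d)$ queries, since those landmarks have constant weight.

## 5 Related Work

The landmark model and the question about few landmarks come from [Sanghi et al.]. [Black et al., 2026] study exact learning of box partitions, which is a different class and a different task.

For $d=1$ and Boolean outputs, Problem 1 is essentially the testing of unions of intervals. [Kearns and Ron, 2000] solved a relaxed version. [Balcan et al., 2012] gave an $O(\epsilon^{-4})$-query test, and [Kothari et al., 2014] improved this to $O(\epsilon^{-7/2})$. [Canonne et al., 2017] connected the problem with support size estimation, a viewpoint that Algorithm 1 shares. Those bounds have no factors of $\log n$. Our concern is the joint dependence on dimension, budget and accuracy, for which we know of no earlier tight bound.

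For $n=2$, landmarks are relevant variables. Resampling outside the known variables and then searching for a new one is the method of [Blais, 2009]. Junta testing has one shared budget, whereas separate budgets produce the exponent $k/(k+1)$. [Atıcı and Servedio, 2007] find all variables of influence at least $\Delta$ in an $m$-junta with $O(\Delta^{-1}\log m)$ quantum Fourier samples. Theorem 3 is a classical counterpart with an additive $\tilde O(m)$. [Bao et al., 2026] test whether random sets are confined to a small common set, again with one shared budget.

Several techniques are borrowed. Persistence under random flips and inequality (4) are from [Khot et al., 2018]. Adaptive edge search, and its combination with a birthday argument, appear in work on unateness testing [Chen et al., 2017; Chen and Waingarten, 2019]. Lemma 2 adds an ownership rule covering every sensitive edge, and Lemma 4 handles collisions of any order among correlated samples. Sampling axes at several scales in Corollary 2.1 is Levin's standard investment strategy.

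The reduction in Lemma 5 follows [Blais et al., 2012]. Moment matching is standard for support size lower bounds [Raskhodnikova et al., 2009; Wu and Yang, 2019], and the equal power sums of Chebyshev nodes are classical. [Ron and Tsur, 2013] used addresses to turn sample lower bounds into query lower bounds for counting relevant variables.

## 6 Conclusions and Future Work

For $\epsilon\le1/8$ and $n\ge dk/\epsilon$, we have determined the cost of testing a landmark budget up to factors polylogarithmic in $n$. For constant budgets, the coefficient of $1/\epsilon$ is $d^{k/(k+1)}$. For large budgets, the cost grows as $\sqrt k$ until it reaches $d^2/\epsilon^2$.

We have not determined the logarithmic factors or treated smaller $n$. Algorithm 4 relies on adaptivity, and we do not know what its bound becomes when all queries must be submitted in one batch. It would also be useful to handle correlated inputs, since Lemma 3 relies on a product distribution.

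## References

[Atıcı and Servedio, 2007] A. Atıcı and R. Servedio. Quantum algorithms for learning and testing juntas. arXiv:0707.3479, 2007.

[Balcan et al., 2012] M.-F. Balcan, E. Blais, A. Blum and L. Yang. Active property testing. In *FOCS*, 2012.

[Bao et al., 2026] J. Bao, M. Gao and P. Yao. Optimal quantum junta testing. arXiv:2609.37926, 2026.

[Black et al., 2026] H. Black, A. Mazumdar, B. Saha and G. So. Query complexity of learning axis-aligned partitions. arXiv:2610.35495, 2026.

[Blais, 2009] E. Blais. Testing juntas nearly optimally. In *STOC*, 2009.

[Blais et al., 2012] E. Blais, J. Brody and K. Matulef. Property testing lower bounds via communication complexity. *Computational Complexity*, 21, 2012.

[Canonne et al., 2017] C. Canonne, E. Grigorescu, S. Guo, A. Kumar and K. Wimmer. Testing k-monotonicity. In *ITCS*, 2017.

[Chen et al., 2017] X. Chen, E. Waingarten and J. Xie. Boolean unateness testing with $\tilde O(n^{3/4})$ adaptive queries. In *FOCS*, 2017.

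[Chen and Waingarten, 2019] X. Chen and E. Waingarten. Testing unateness nearly optimally. In *STOC*, 2019.

[Eldan et al., 2022] R. Eldan, G. Kindler, N. Lifshitz and D. Minzer. Isoperimetric inequalities made simpler. arXiv:2204.06686, 2022.

[Forbus, 1984] K. Forbus. Qualitative process theory. *Artificial Intelligence*, 24, 1984.

[Kalyanasundaram and Schnitger, 1992] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5, 1992.

[Kearns and Ron, 2000] M. Kearns and D. Ron. Testing problems with sublearning sample complexity. *Journal of Computer and System Sciences*, 61, 2000.

[Khot et al., 2018] S. Khot, D. Minzer and M. Safra. On monotonicity testing and Boolean isoperimetric-type theorems. *SIAM Journal on Computing*, 47, 2018.

[Kothari et al., 2014] P. Kothari, A. Nayyeri, R. O'Donnell and C. Wu. Testing surface area. In *SODA*, 2014.

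[Raskhodnikova et al., 2009] S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39, 2009.

[Ron and Tsur, 2013] D. Ron and G. Tsur. On approximating the number of relevant variables in a function. *ACM Transactions on Computation Theory*, 5, 2013.

[Sanghi et al.] M. Sanghi, P. Paritosh and R. Thomas. Sub-linear algorithms for landmark discovery from black box models. Northwestern University.

[Wu and Yang, 2019] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.
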